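# Worst-Case Limits of Line Failure Localization under General Cyber-Physical Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cyber-physical attack on a power grid disconnects lines inside an area $H$ and blocks the reports that would reveal them. Huang, He, Chaudhuri and La Porta localize these lines from post-attack phase angles by a linear program (LP), even if the grid splits into islands, and certify the result by "hyper-node" conditions. We determine how far such guarantees can be extended under the DC model, measuring performance by the number of failure sets handled. Our main tool is a bijection between failure sets and orientations of $H$ that survives islanding with proportional load shedding. (i) On every grid, the two single-hyper-node conditions certify all lines for at most as many failure sets as $H$ has acyclic orientations. (ii) With known injections and any positive measurement error, no estimator recovers more failure sets than $H$ has forests on the worst grid containing $H$. (iii) For small errors, a new LP attains this number whenever the angle differences in $H$ are nonzero and the angles of adjacent islands are ordered by relative power surplus. If a set of buses may also shed unreported amounts that do not depend on the attack, (ii) and (iii) hold with that set merged into one node.**

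***Index Terms*—Cyber-physical attack, failure localization, islanding, minimax bound, graph orientation.**

## I. Introduction

A control center learns the state of its lines through a communication network that can itself be attacked. An adversary who opens breakers in an area and suppresses their reports forces the operator to infer the damage from the power flow equations. The inference is hardest when the grid breaks into islands, because each island then changes its generation or load by an unreported amount.

Huang et al. [1] addressed this case with an LP-based algorithm, Failed Link Detection (FLD). They proved it correct on a link if the flows around a suitable node set, called a hyper-node, have the right directions and magnitudes. Their guarantees for arbitrary failure sets require an acyclic attacked area. For meshed areas, they measured by simulation how often the conditions hold.

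It is natural to ask how much of the remaining gap can be closed. The answer would seem to depend on all the reactances and loads, since every failure set produces different flows. We show that two central quantities, the reach of the hyper-node conditions and the best worst-case guarantee, are governed by the topology of the attacked area alone.

### A. Related Work

Line outage identification was cast as sparse recovery in [2]. With known angles and injections, Soltan et al. [3] recover every failure set in an acyclic area. In planar areas they recover certain sets containing fewer than half of the links of each cycle. Zhao et al. [4] showed that this half-cycle condition characterizes the supports on which $\ell_1$ minimization over an incidence matrix always succeeds. The general problem is strongly NP-hard [5], and an AC version is treated in [6]. The conditions of [1] were made testable from observable data in [7], [8]. To our knowledge, none of these works determines how many failure sets can be localized in a meshed area.

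Several of our ingredients are classical. Every arc of a digraph lies in a directed cycle or a directed cut, and networks of resistors and diodes obey a convex variational principle [9]. Without islanding, our bijection is an instance of the outmap bijection for linear complementarity problems [10], [11]. To handle islanding, we let injections respond to a frequency-like variable, as is done in primary frequency control [12].

Combinatorial bijections between subgraphs and orientations appear in [13], [14]. The count in Lemma V.2 is known [15], [16], as is the relation between random orientations and percolation [17]. Kozma and Moran [18] applied Pajor's shattering inequality [19] to orientations and forests, and we use a weighted form of their argument.

### B. Summary of Contributions

Let $\alpha(H)$ and $\beta(H)$ be the numbers of acyclic orientations and of forests of the attacked area $H$.

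1. We construct a bijection between failure sets and orientations of $H$ for all reactances and injections, allowing islanding under proportional load shedding.
2. We show that on every grid, the conditions of [1, Theorems V.1–V.2] certify all links for at most $\alpha(H)$ failure sets. For almost all injections, every bridgeless area admits a non-islanding attack under which they certify no link.
3. We prove that under any positive measurement error, no estimator can guarantee more than $\beta(H/S)$ failure sets. Here $S$ is the set of buses whose shedding is arbitrary and unreported, and $H/S$ is $H$ with $S$ merged into one node.
4. We give an LP that attains $\beta(H/S)$ on every regular instance (Definition II.1) when the error is small. FLD can fall short of this optimum by an exponential factor.

**Roadmap.** Section II states the model and Section III gives the bijection. Section IV bounds the hyper-node conditions and Section V treats arbitrary estimators. Section VI evaluates the bounds and Section VII concludes. The appendix holds the remaining proofs.

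## II. Problem Formulation

### A. Power Grid Model

The grid is a connected simple graph $G=(V,E)$ with reactances $r_e>0$. Its injection vector $p$ is balanced, i.e., $\sum_v p_v=0$. Each link has a reference direction, and $D$ is the incidence matrix. The DC model reads $B\theta=p$, where $B=D\,\mathrm{diag}(1/r_e)D^T$.

### B. Attack Model

The attacked area $H=(V_H,E_H)$ is an induced subgraph with $n$ nodes and $m\ge1$ links. The attacker disconnects a set $F\subseteq E_H$. We allow $F=\emptyset$, which changes each count by at most one. The components of $G-F$ are the *islands*, and $B_F$ is the admittance matrix of $G-F$.

Post-attack injections are derived from a balanced *base vector* $p^0$ that does not depend on $F$, with each $p^0_v$ between $0$ and $p_v$. For an island $I$, let $P_I^+$ and $P_I^-$ be its total generation and total demand under $p^0$. Proportional shedding gives, for $v\in I$,

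$$
p'_v=\begin{cases}p^0_v\min\{1,P_I^-/P_I^+\},&p^0_v>0,\\ p^0_v\min\{1,P_I^+/P_I^-\},&p^0_v<0,\\ 0,&p^0_v=0.\end{cases}\tag{1}
$$

The policy of [1, Section IV] is the case $p^0=p$. Other base vectors model shedding of which the operator knows only the range, which is all that FLD assumes. Unless $P_I^+=P_I^-=0$, the *relative surplus* of $I$ is

$$\omega_I=(P_I^+-P_I^-)/\max\{P_I^+,P_I^-\}.$$

The post-attack angles solve $B_F\theta'=p'$, which leaves a free offset in each island. An *instance* consists of $G,r,p,H,p^0$ and an arbitrary choice of solution $\theta'$ for each $F$. For $e=(u,v)$, put $f_e=(\theta'_u-\theta'_v)/r_e$. This is the actual flow if $e$ is operational and the *hypothetical flow* if $e$ has failed. Both $\theta'$ and $f$ depend on $F$.

**Definition II.1.** An instance is *nondegenerate* if, for every $F$ and every island, $f_e$ vanishes on all or on none of the links of $H$ with both ends in that island. It is *regular* if, for every $F$:

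1. $f_e\ne0$ for all $e\in E_H$, and
2. whenever a link $(u,v)$ joins distinct islands $I\ni u$ and $J\ni v$, both surpluses are defined and $(\omega_I-\omega_J)(\theta'_u-\theta'_v)>0$.

Condition 1 is [1, Assumption 1]. Condition 2 is vacuous without islanding. It describes the situation in which the island with the larger surplus has drifted ahead in phase. The next lemma shows when these properties are typical (see proof in appendix).

**Lemma II.1.** *Fix $G$, $r$ and $H$. For almost every balanced $p^0$, every instance is nondegenerate, and it is regular if $G-E_H$ is connected.*

### C. Failure Localization Problem

**Notation.** Table I lists the main symbols. The multigraph $H/S$ keeps loops and parallel links, and $H/\emptyset=H$. A forest is any link set containing no cycle, where a loop counts as a cycle.

**Table I: Notations**

| Notation | Description |
|---|---|
| $x^*$ | indicator vector of $F$ |
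| $S\subseteq V_H$ | buses whose post-attack injection is not reported |
| $\mu_q$ | law of $F$ when links of $H$ fail independently with probability $q$ |
| $\alpha(X)$, $\beta(X)$ | number of acyclic orientations, number of forests of $X$ |
| $\beta_q(X)$ | $\mu_q$-probability that $F$ is a forest of $X$ |
| $\tau_q(e)$ | probability that the ends of $e$ are connected when each link of $H-e$ is kept independently with probability $q$ |

**Existing solution.** For $x\in[0,1]^{E_H}$, extended by zero outside $E_H$, let

$$\pi_v(x)=\sum_{e\in E}D_{v,e}f_e(1-x_e).\tag{2}$$

Thus $\pi(x^*)=p'$. After eliminating the shedding variables, the LP of [1] is

$$\text{(P1)}\qquad\min_{x\in[0,1]^{E_H}}\mathbf 1^Tx\quad\text{s.t. }\pi_v(x)\text{ lies between }0\text{ and }p_v,\ \ \forall v\in V_H.$$

FLD solves (P1) and returns $\{e:x_e\ge\eta\}$ for a threshold $\eta\in(0,1)$.

A *hyper-node* is a set $U\subseteq V_H$ inducing a connected subgraph of $H$. Let $E_U$ be the set of links of $H$ with exactly one end in $U$.

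**Definition II.2.** A link $l$ is *covered* if $f_l\ne0$ and $l\in E_U$ for a hyper-node $U$ with the following property. Ignoring zero flows, the flows on the operational links of $E_U$ all cross the cut in one direction, and the hypothetical flows on its failed links all cross in the other.

Conditions 1) and 2) of [1, Theorem V.1] for failed links, and of [1, Theorem V.2] for operational links, imply that the link is covered. Condition 3) of those theorems is a further requirement on magnitudes. Our bounds on covered links therefore persist however condition 3) is weakened.

**Goal.** An *estimator* is a function of $G,r,p,H,S$, the injections $(p'_v)_{v\in V\setminus S}$, and measured angles $\hat\theta\in\mathbb R^V$. Let $\hat f$ be the flows computed from $\hat\theta$; these also represent the flow readings outside $H$. The estimator *recovers $F$ at accuracy $\delta$* if it returns $F$ whenever

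$$\|\hat f-f\|_\infty\le\delta f_{\min},\qquad f_{\min}:=\min_{e\in E_H}|f_e|.\tag{3}$$

We ask how many failure sets leave every link covered, and how many an estimator can be guaranteed to recover.

## III. Failure Sets as Orientations

**Definition III.1.** The digraph $O(F)$ on $V_H$ directs each operational link of $H$ from the larger post-attack angle to the smaller, and each failed link from the smaller to the larger. Links with $f_e=0$ are omitted.

**Lemma III.1.** *A link $l$ is covered if and only if $f_l\ne0$ and $l$ lies on no directed cycle of $O(F)$.*

*Proof.* Definition II.2 says that all arcs in $E_U$ leave $U$ or all enter it. No directed cycle crosses such a cut.

Conversely, suppose that the arc $l$ is on no directed cycle. Let $U$ be the set of nodes from which its tail is reachable. Then $U$ is a hyper-node, $l\in E_U$, and no arc enters $U$. ∎

For a directed cycle $C$ of $O(F)$, define

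$$\mathrm{cost}(C)=\sum_{e\in C\setminus F}\frac1{|f_e|}-\sum_{e\in C\cap F}\frac1{|f_e|}.$$

**Lemma III.2.** *Let $C$ be a directed cycle of $O(F)$. Some feasible point of (P1) has $x_e=1-x_e^*$ for some $e\in C$. If $\mathrm{cost}(C)<0$, then every optimal point has this property, so FLD errs for every $\eta$.*

*Proof.* Let $u_e=1/|f_e|$ on $C\setminus F$, $u_e=-1/|f_e|$ on $C\cap F$, and $u_e=0$ elsewhere. Then $(f_eu_e)_e$ is a unit flow around $C$, so $\pi(x+tu)=\pi(x)$ for all $x$ and $t$. Taking $x=x^*$ and $t=\min_{e\in C}|f_e|$ proves the first claim.

If a feasible $x$ has $x_e\ne1-x_e^*$ throughout $C$, then $x+tu$ is feasible for small $t>0$. The objective changes by $t\,\mathrm{cost}(C)$, which proves the second claim. ∎

It remains to understand which digraphs $O(F)$ occur as $F$ varies. The following theorem is the basis of our counts.

**Theorem III.1.** *For every instance and every $A\subseteq E_H$, there is a bijection $\Phi_A$ from the subsets of $A$ to the orientations of $A$ such that, for every $F\subseteq A$:*

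1. *if $e\in A$ has both ends in one island and $f_e\ne0$, then $\Phi_A(F)$ and $O(F)$ direct $e$ in the same way;*
2. *every directed cycle of $\Phi_A(F)$ lies within one island.*

*For a regular instance, $F\mapsto O(F)$ is itself a bijection from the subsets of $E_H$ to the orientations of $H$.*

The idea is to place an ideal diode along each arc of a given orientation. The failed links are those whose diodes block. Islanding needs more care, because the diode network may be unable to carry $p^0$. We therefore let each injection respond slowly to its angle, in a way that reproduces (1) in the limit. See the appendix for the proof.

## IV. Limits of the Hyper-Node Conditions

**Theorem IV.1.** *The following hold for all reactances and all island offsets.*

1. *In every instance, at most $\alpha(H)$ failure sets leave all links covered. Likewise, there are at most $\alpha(H)$ sets $F$ for which every feasible point of (P1) rounds to $F$.*
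2. *In a nondegenerate instance, for every $e\in E_H$ and $0<q\le1/2$,*
$$\mu_q(e\text{ is covered})\le1-2q\,\tau_q(e).\tag{4}$$
3. *In a nondegenerate instance, suppose that each link of $A\subseteq E_H$ lies on a cycle contained in $A$. Then some $F\subseteq A$ keeps the grid connected and leaves no link of $A$ covered.*

*In a regular instance, exactly $\alpha(H)$ failure sets leave all links covered, and (4) is an equality at $q=1/2$.*

*Proof.* 1) Suppose that $\Phi_{E_H}(F)$ has a directed cycle $C$. By Theorem III.1, either some link of $C$ has $f_e=0$, or $C$ is a directed cycle of $O(F)$. In the first case, that link is not covered, and its variable in (P1) can take any value in $[0,1]$. In the second case, Lemmas III.1 and III.2 apply. So each property in part 1 forces $\Phi_{E_H}(F)$ to be acyclic.

2) Put each link into $A$ independently with probability $2q$, and let $F$ be a uniform subset of $A$. Then $F\sim\mu_q$. Given $A$, the orientation $\Phi_A(F)$ is uniform. Hence each link is independently absent with probability $1-2q$, or present in each direction with probability $q$.

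Condition on $e$ being present as $u\to v$, and grow the set reachable from $v$ in $H-e$. At each step, examine a new link between the reached set and its complement. It extends the set with probability $q$, exactly as in the exploration of a percolation cluster [17]. Thus $e$ lies on a directed cycle of $\Phi_A(F)$ with probability $2q\,\tau_q(e)$.

Such a cycle lies in one island. By nondegeneracy, either $f_e=0$ or the cycle is directed in $O(F)$. In both cases $e$ is not covered.

3) By Robbins' theorem [20], every connected bridgeless graph has a strongly connected orientation. Orient each component of $A$ in this way, and let $F$ be the preimage under $\Phi_A$. Every link of $A$ lies on a directed cycle, so none is covered, as in part 2. Moreover, no failed link joins two islands. Since $G$ is connected, there is only one island.

For a regular instance, $O(F)$ is a uniform orientation under $\mu_{1/2}$, and Lemma III.1 gives both equalities. ∎

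*Remark 1:* Part 3 shows that the acyclicity assumption in [1, Corollary V.1] cannot be removed by these conditions on any nondegenerate instance. Every cycle of $H$ contains a non-islanding attack that defeats them on that entire cycle.

*Remark 2:* Part 1 applies to every certificate that uses only the constraints of (P1). It does not restrict [1, Lemma V.2 and Theorem V.3], which also use the objective. Those are sufficient conditions for the correctness of FLD, so they are limited by Theorem V.2 below.

## V. Limits of Arbitrary Estimators

Throughout this section, $d$ is an integer larger than the maximum degree of $H$. Let $\mathcal I(H,d)$ be the class of regular instances with attacked area $H$ in which the nodes of $H$ have degree at most $d$ in $G$.

### A. Impossibility

A family $\mathcal R$ of failure sets *shatters* a link set $C$ if every subset of $C$ equals $F\cap C$ for some $F\in\mathcal R$. We need a weighted form of Pajor's inequality (see proof in appendix).

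**Lemma V.1.** *Let $X$ be a multigraph with link set $E_H$, and let $0<q\le1/2$. If $\mathcal R$ shatters no cycle of $X$, then $\mu_q(\mathcal R)\le\beta_q(X)$.*

Our hard instances hold the angles of $H$ close to a prescribed vector $a\in\mathbb R^{V_H}$. Fix $\varepsilon>0$. Add a hub $o$ and, for each $v\in V_H$, a node $\bar v$ with links $(v,\bar v)$ and $(\bar v,o)$ of reactance $\varepsilon/2$. Set $p_{\bar v}=p^0_{\bar v}=2a_v/\varepsilon$, and let $o$ balance both $p$ and $p^0$. We call this the *anchored grid*.

No attack disconnects this grid. It also satisfies the rank condition of [1, Theorem III.1], since each $\bar v$ has exactly one neighbor in $H$.

Take $\theta'_o=0$. Let $j_v$ be the flow from $v$ to $\bar v$, and let $L_F$ be the admittance matrix of $H-F$ alone. The flow equations become

$$\theta'_{\bar v}=a_v+\varepsilon j_v/2,\qquad\theta'_v=a_v+\varepsilon j_v,\tag{5}$$

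$$j+\varepsilon L_Fj=y,\qquad y:=p^0_H-L_Fa.\tag{6}$$

At a node maximizing $|j_v|$ we have $j_v(L_Fj)_v\ge0$. Hence

$$\|j\|_\infty\le\|y\|_\infty.\tag{7}$$

**Theorem V.1.** *Let $S\subseteq V_H$, $0<\delta\le1$, $0<q\le1/2$ and $\gamma>0$. For every estimator, there is an instance in $\mathcal I(H,d)$ on which the failure sets recovered at accuracy $\delta$ have $\mu_q$-measure at most $\beta_q(H/S)+\gamma$.*

*If $S=\emptyset$, one instance works for all estimators with $\gamma=0$. It has $p^0=p$ and all reactances in $[\delta/(8d^2),d]$.*

*Proof.* *Construction.* Let $a:V_H\to\{-1,\dots,-d\}$ be a proper coloring of $H$, and set $r_{uv}=|a_u-a_v|$ on $E_H$. The angles $a$ then induce a flow of magnitude one on every link of $H$. In particular, $L_Fa$ is an integer vector with entries in $[-d,d]$.

Let $M$ be a large integer, or $M=0$ if $S=\emptyset$. Use the anchored grid with

$$\varepsilon=\frac{\delta}{4d(M+d)}.$$

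Set $p_v=-M$ on $S$ and $p_v=0$ on $V_H\setminus S$. Choose the values $p^0_v$, $v\in S$, uniformly from $\{-M,\dots,-1\}$, independently of each other and of $F\sim\mu_q$. The hub is the only generator, and $0\le p^0_o\le p_o$, so $p^0$ is a valid base vector.

*The measurements reveal only $y$.* We have $\|y\|_\infty\le M+d$, and $r_e\ge1$ on $E_H$. By (5)–(7),

$$f_{\min}\ge1-2\varepsilon(M+d)\ge\tfrac12,\qquad\|y-j\|_\infty\le2d\varepsilon(M+d)=\tfrac\delta2.$$

The first inequality shows that the instance is regular.

Define $\hat\theta$ by (5) with $y$ in place of $j$, and put $\hat\theta_o=0$. The flow error is at most $\|y-j\|_\infty$ on the added links and at most $2\varepsilon\|y-j\|_\infty$ on $E_H$. Hence (3) holds.

The only reported injection that varies is $p'_o$, and it is determined by $\mathbf 1^Ty=\mathbf 1^Tp^0_H$. On these measurements, the output of the estimator is therefore a function $\psi(y)$.

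*Counting.* The restriction $z(F)$ of $y$ to $V_H\setminus S$ depends only on $F$. Number the links of $H$ as $e_1,\dots,e_m$, and put $c(F)=\sum_{e_i\in F}(1+2^{-i})$. Distinct sets have distinct values of $c$.

From each class of sets with equal $z(F)$, select the one minimizing $c$, and call the resulting family $\mathcal R$. The selected set has minimum size in its class, so it has maximum $\mu_q$-probability there.

For each value of $z$, there are at most $(M+2d)^{|S|}$ possible vectors $y$. Given $F$, each has probability at most $M^{-|S|}$, and has probability zero unless $z(F)=z$. Consequently,

$$\Pr[\psi(y)=F]\le(1+2d/M)^{|S|}\,\mu_q(\mathcal R),\tag{8}$$

where the prefactor is read as $1$ if $S=\emptyset$.

We claim that $\mathcal R$ shatters no cycle $C$ of $H/S$. In $H$, the links of $C$ form a cycle or a path with both ends in $S$. Traverse it, and let $C^+$ and $C^-$ be the links along which $a$ increases and decreases, respectively.

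Replacing $F\cap C=C^+$ by $F\cap C=C^-$ changes the flow that $a$ induces on $H-F$ by a unit flow along $C$. It therefore preserves $z(F)$. If both patterns occurred in $\mathcal R$, minimality would give both $c(C^+)<c(C^-)$ and $c(C^-)<c(C^+)$. This proves the claim.

Lemma V.1 now gives $\mu_q(\mathcal R)\le\beta_q(H/S)$. Take $M$ large, and choose a $p^0$ whose success probability is at most the average in (8). If $S=\emptyset$, then $p^0=p$ and $\varepsilon/2=\delta/(8d^2)$. ∎

For $S=\emptyset$, the range of reactances does not depend on the size of $H$. For FLD, a forest bound holds even with exact data.

**Theorem V.2.** *Prescribe any reactances and injections inside $H$. There is an instance in $\mathcal I(H,d)$ with these values and $p^0=p$ that has the following property. For all $0<q\le1/2$, the failure sets that FLD returns correctly from exact data have $\mu_q$-measure at most $\beta_q(H)$, whatever threshold and optimal solutions it uses.*

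*Proof.* Choose $a$ with distinct entries such that

$$\sigma(C):=\sum_{(u\to v)\in C}\frac{r_{uv}}{a_u-a_v}\ne0$$

for every traversed cycle $C$ of $H$. This is possible because each $\sigma(C)$ is a rational function of $a$ with a pole, hence is not identically zero. In the anchored grid, (5)–(7) give $\theta'_H\to a$ for every $F$ as $\varepsilon\to0$. The instance is therefore regular for small $\varepsilon$.

Traverse each cycle $C$ in the direction with $\sigma(C)<0$. Let $C^+$ be its links along which $a$ increases. If $F\cap C=C^+$ and $\varepsilon$ is small, then $C$ is directed in $O(F)$ and has negative cost, since its cost tends to $\sigma(C)$. FLD then errs by Lemma III.2. So the correctly returned sets shatter no cycle, and Lemma V.1 applies. ∎

### B. Solution

The objective of (P1) prices flow differently under each attack, because $f$ depends on $F$. We instead charge a fixed signed price per unit of missing flow.

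Number the links of $H$ as $e_1,\dots,e_m$. Define $\hat\pi$ and $\hat f_{\min}$ as in (2) and (3), using $\hat f$. Consider

$$\text{(P2)}\qquad\min_{x\in[0,1]^{E_H}}\sum_{i=1}^m2^i\hat f_{e_i}x_{e_i}\quad\text{s.t. }\sum_{v\in V_H\setminus S}|\hat\pi_v(x)-p'_v|\le\frac{\hat f_{\min}}5.$$

This is an LP of polynomial size.

> **Algorithm 1: Fixed-Price Link Detection**
> **Input:** $D$, $H$, $S$, $\hat f$, $(p'_v)_{v\in V_H\setminus S}$.
> 1. Compute an optimal solution $\hat x$ of (P2).
> 2. Output $\{e:\hat x_e\ge1/2\}$.

### C. Analysis

Call a directed cycle *positive* if its highest-numbered link is traversed in its reference direction. Equivalently, the sum of the weights $\pm2^i$ along it is positive. A loop has two directions, of which one is positive. An orientation is *positive* if all of its directed cycles are. The following count is known [15], [16], and the appendix includes a short proof.

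**Lemma V.2.** *A multigraph $X$ has exactly $\beta(X)$ positive orientations.*

**Theorem V.3.** *In every instance of $\mathcal I(H,d)$, exactly $\beta(H/S)$ failure sets $F$ make $O(F)$ a positive orientation of $H/S$. All of these sets are recovered:*

1. *by Algorithm 1 at accuracy $\delta\le1/(6dn)$;*
2. *by an exhaustive-search estimator at accuracy $\delta\le1/(4d)$.*

*Proof.* The count follows from Theorem III.1 and Lemma V.2. Fix such an $F$. By (3), $\hat f$ and $f$ have the same signs on $E_H$, and $\hat f_{\min}\ge(1-\delta)f_{\min}$. Hence

$$|\hat\pi_v(x^*)-p'_v|\le\frac{d\delta}{1-\delta}\hat f_{\min},\qquad v\in V_H.\tag{9}$$

For any $x\in[0,1]^{E_H}$, the vector $w_e=\hat f_e(x_e-x^*_e)$ is a nonnegative flow along the arcs of $O(F)$. Its net outflow at $v$ is $\hat\pi_v(x^*)-\hat\pi_v(x)$.

1) By (9), $x^*$ is feasible for (P2). Take $x=\hat x$, and suppose that the support of $w$ contains a directed cycle of $H/S$. Reducing $w$ slightly around that cycle moves coordinates of $x$ toward $x^*$ and preserves $\hat\pi_v$ for $v\notin S$. It also lowers the objective, because the cycle is positive. This contradicts optimality.

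Thus $w$ is an acyclic flow in $H/S$. It decomposes into paths from nodes of positive net outflow to nodes of negative net outflow. Each path has an end in $V_H\setminus S$, so the total value of the paths is at most

$$\sum_{v\in V_H\setminus S}|\hat\pi_v(x^*)-\hat\pi_v(\hat x)|\le\tfrac25\hat f_{\min}.$$

It follows that $|\hat x_e-x_e^*|\le2/5$ for every $e$, and rounding returns $F$.

2) Search for a set $F'$, with indicator $x$, that passes two tests. First, the orientation defined by $F'$ and the measured angles is positive in $H/S$. Second, $|\hat\pi_v(x)-p'_v|\le\hat f_{\min}/3$ for all $v\in V_H\setminus S$. The true set passes, by (9).

Suppose that some $F'\ne F$ also passes. The two orientations are opposite on $F\triangle F'$, which is the support of $w$. A cycle cannot be positive in both directions, so this support has no directed cycle in $H/S$.

The support therefore has a source and a different sink, and one of them lies in $V_H\setminus S$. The net outflow of $w$ there has magnitude at least $\hat f_{\min}$. The second test bounds it by $2\hat f_{\min}/3$, a contradiction. ∎

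Applying Theorem V.1 with $q=1/2$ and $\gamma<2^{-m}$ now gives the exact optimum.

**Corollary V.1.** *For every $H$, every $S\subseteq V_H$ and every $0<\delta\le1/(4d)$,*

$$\max_{\text{estimators}}\ \min_{\mathcal I(H,d)}\ \#\{F:F\text{ is recovered at accuracy }\delta\}=\beta(H/S).$$

*Algorithm 1 attains the maximum if $\delta\le1/(6dn)$.*

*Remark:* For acyclic $H$ and $S=\emptyset$, the value is $2^m$, in agreement with [1, Theorem IV.1]. In general, the sets identified in Theorem V.3 are as numerous as the forests but need not be forests, and they depend on the instance. Algorithm 1 is designed for this count and does not favor small failure sets.

The following example shows that FLD does not attain the optimum.

**Example 1.** Let $H$ be a triangle on nodes $1,2,3$ with $r_{12}=r_{23}=1$ and $r_{13}=5$. The nodes have demands $18,38,12$ and are joined to a generator $o$ by reactances $1,1,24$. Take $p^0=p$ and $\theta'_o=0$. Solving the flow equations gives $\theta'_1>\theta'_2>\theta'_3$ for all eight failure sets, so the instance is regular. Two failure sets produce a directed cycle:

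| $F$ | $(\theta'_1,\theta'_2,\theta'_3)$ | Cost of the cycle |
|---|---|---|
| $\{13\}$ | $(-28,-38,-48)$ | $1/10+1/10-1/4<0$ |
| $\{12,23\}$ | $(-27,-38,-72)$ | $1/9-1/11-1/34<0$ |

Now let $H$ consist of $k$ copies of this triangle attached to the same generator. By Lemma III.2, FLD errs whenever some copy shows one of these two patterns.

Every feasible $x$ has $\pi_v(x)\ge p_v$ on $V_H$, while $\sum_{v\in V_H}\pi_v(x)$ does not depend on $x$. So (P1) forces $\pi_v(x)=p_v$, and FLD effectively knows the injections. The flow $f_e(x_e-x_e^*)$ is then a circulation along $O(F)$, which vanishes if $O(F)$ is acyclic.

Hence FLD recovers exactly $6^k$ failure sets from exact data. Algorithm 1 with $S=\emptyset$ recovers at least $7^k$.

## VI. Evaluation of the Bounds

### A. Exact Counts

Table II compares the counts for $S=\emptyset$. The half-cycle column counts the sets with $|C\cap F|<|C\setminus F|$ on every cycle $C$, as required in [1, Theorem IV.1], [3] and [4]. All such sets are forests, so this column never exceeds $\beta(H)$.

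**Table II: Numbers of failure sets**

| Area $H$ | Half-cycle condition | Hyper-node limit $\alpha$ | Optimum $\beta$ | All sets |
|---|---|---|---|---|
| Tree | $2^m$ | $2^m$ | $2^m$ | $2^m$ |
| Cycle | $\le2^{m-1}$ | $2^m-2$ | $2^m-1$ | $2^m$ |
| $k$ disjoint triangles | $4^k$ | $6^k$ | $7^k$ | $8^k$ |
| $K_4$ | 7 | 24 | 38 | 64 |
| $3\times3$ mesh | 103 | 2398 | 3102 | 4096 |

### B. Large Meshes

Let $H$ be the $k\times k$ square mesh. For bond percolation at density $1/2$ on $\mathbb Z^2$, all clusters are almost surely finite [21, Chapter 11]. After removing a link $e$ and its dual link, exactly one of two events therefore occurs almost surely: the ends of $e$ are connected, or the ends of the dual link are connected in the dual configuration. By self-duality, each event has probability $1/2$.

Thus $\tau_{1/2}(e)\to1/2$ as the distance from $e$ to the boundary grows. By (4), in every nondegenerate instance, the fraction of covered links averaged over all failure sets is at most $1/2+o(1)$. In every regular instance it tends to exactly $1/2$, regardless of the reactances and loads.

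The mesh also contains at least $(k-1)^2/2$ link-disjoint squares. For any fixed failure rate $0<q\le1/2$, Theorem V.1 therefore bounds the worst-case probability of exact localization by $(1-q^4)^{(k-1)^2/2}$, even with known injections.

These bounds do not conflict with the high accuracy reported in [1], which concerns randomly placed failures in small areas of one particular grid.

## VII. Conclusion

We bounded how far the localization guarantees of [1] can be extended, using a bijection between failure sets and orientations that remains valid under islanding. The single-hyper-node conditions are limited on every grid by the number of acyclic orientations of the attacked area. Over regular instances with small positive measurement error, the best guarantee of any estimator is exactly the number of forests of $H/S$, and an LP attains it.

The bound for arbitrary estimators requires $\delta>0$, and for $S\ne\emptyset$ it uses an unknown base vector. We have shown it to be tight only when all failure sets count equally. The exact optimum for failure rates $q<1/2$ remains open.

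## Appendix: Additional Proofs

**Proof of Lemma II.1.** Fix $F$, an island $I$, and distinct nodes $s,t\in I$. Let $c\in\mathbb R^I$ be the angles produced in $I$ by a unit injection at $s$ and a unit withdrawal at $t$. Then $c$ is not constant, and symmetry of $B_F$ gives $\theta'_s-\theta'_t=c^Tp'_I$.

If $I=V$, then $p'=p^0$, and $c^Tp^0$ is a nonzero linear form on balanced vectors.

If $I\ne V$, restriction to $I$ maps the balanced vectors onto $\mathbb R^I$. It therefore suffices to consider each open orthant of $\mathbb R^I$. If all signs agree, then $p'_I=0$ and all flows within $I$ vanish. Otherwise, (1) makes $c^Tp'_I$ a positive multiple of

$$\sum_{u\in I:\,p^0_u>0}\ \sum_{v\in I:\,p^0_v<0}(c_u-c_v)\,p^0_u\,|p^0_v|.$$

On the orthant, this is a nonzero polynomial, because $c$ is not constant.

The exceptional vectors thus form a finite union of null sets. If $G-E_H$ is connected, only the case $I=V$ occurs, which gives regularity. ∎

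**Proof of Theorem III.1.** Write $[t]=\min\{1,\max\{0,t\}\}$, and define

$$h_v(\omega)=\begin{cases}p^0_v\,[1-\omega],&p^0_v>0,\\ p^0_v\,[1+\omega],&p^0_v\le0.\end{cases}$$

Each $h_v$ is bounded, Lipschitz and nonincreasing. It is constant on $(-\infty,-1]$ and on $[1,\infty)$.

For an island $I$, put $h_I=\sum_{v\in I}h_v$. Then $h_I(\omega)\le0$ for $\omega\ge1$, and $h_I(\omega)\ge0$ for $\omega\le-1$. If $p^0_I\ne0$, the only zero of $h_I$ in $[-1,1]$ is $\omega_I$, and $h_v(\omega_I)=p'_v$ on $I$. If $p^0_I=0$, then $h_v\equiv0=p'_v$ on $I$.

*Step 1: A family of bijections.* For $0<\varepsilon<1$ and $\xi\in[-\sqrt\varepsilon,\sqrt\varepsilon]^V$, let

$$g_v(t)=h_v(\varepsilon t)-\varepsilon^2t+\xi_v.$$

For $F\subseteq A$, consider the system

$$(B_F\phi)_v=g_v(\phi_v),\qquad v\in V.\tag{10}$$

It is the stationarity condition of a differentiable, strongly convex function, so it has a unique solution $\phi$.

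Rank the nodes by $\phi$, breaking ties by a fixed order. Direct the links of $A\setminus F$ from higher to lower rank, and the links of $F$ from lower to higher rank. Call the result $\Phi_A(F)$.

If $\Phi_A(F)=O$, then (10) says that $\phi$ is a stationary point of

$$\sum_{(u,v)\in E\setminus A}\frac{(\phi_u-\phi_v)^2}{2r_{uv}}+\sum_{(u\to v)\in O}\frac{\max\{\phi_u-\phi_v,0\}^2}{2r_{uv}}-\sum_{v}\int_0^{\phi_v}g_v(t)\,dt.$$

This function is strongly convex and depends on $F$ only through $O$. Hence $O$ determines $\phi$. It then determines $F$ as the set of arcs directed from lower to higher rank. So $\Phi_A$ is injective, and it is bijective because both sides have $2^{|A|}$ elements.

*Step 2: The limit $\varepsilon\to0$.* All constants below are independent of $\varepsilon$, $\xi$ and $F$.

At a node maximizing $\phi$, the left side of (10) is nonnegative, so $\varepsilon^2\phi_v\le\|p^0\|_\infty+1$. The symmetric bound holds at a minimum. Thus all values $g_v(\phi_v)$ are bounded. The admittance matrix of an island is invertible modulo constants, so there is a constant $K$ with $|\phi_u-\phi_v|\le K$ whenever $u$ and $v$ share an island.

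Fix a node $u$ in an island $I$, and put $\omega=\varepsilon\phi_u$. Summing (10) over $I$ gives

$$h_I(\omega)-|I|\varepsilon\omega+\sum_{v\in I}\xi_v=\mathcal O(\varepsilon).\tag{11}$$

If $|\omega|\le1$, then $\varepsilon\omega=\mathcal O(\varepsilon)$. If $|\omega|>1$, the first two terms of (11) cannot have opposite signs. In both cases, $\varepsilon\omega$ and $h_I(\omega)$ are $\mathcal O(\sqrt\varepsilon)$.

When $p^0_I\ne0$, it follows that the projection of $\omega$ onto $[-1,1]$ tends to $\omega_I$. In every island, therefore, $g_v(\phi_v)\to p'_v$. Consequently,

$$\phi_u-\phi_v\to\theta'_u-\theta'_v\quad\text{for }u,v\text{ in the same island},$$

uniformly in $\xi$. This proves property 1 for small $\varepsilon$.

If $u\in I$, $v\in J$ and $\omega_I>\omega_J$, the same convergence gives $\phi_u>\phi_v$ for small $\varepsilon$. Thus $\Phi_{E_H}(F)=O(F)$ for all $F$ in a regular instance.

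*Step 3: Separating the islands.* Choose $\xi$ uniformly from its cube. Fix $F$, distinct islands $I$ and $J$, and nodes $u\in I$, $v\in J$. System (10) decouples over the islands, so $\phi_v$ depends only on $\xi_J$.

If $|\phi_u-\phi_v|\le K$, then (11) confines $\sum_{s\in I}\xi_s$ to an interval of length $\mathcal O(\varepsilon)$ determined by $\xi_J$. This sum is independent of $\xi_J$ and has density at most $1/(2\sqrt\varepsilon)$. The event therefore has probability $\mathcal O(\sqrt\varepsilon)$.

There are finitely many choices of $F,u,v$. For small $\varepsilon$, some $\xi$ thus gives $|\phi_u-\phi_v|>K$ for every $F$ and all $u,v$ in different islands. The intervals spanned by $\phi$ on the islands are then disjoint.

Every link between two islands has failed, so it is directed from the lower interval to the higher one. No directed cycle can use such a link, which proves property 2. ∎

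**Proof of Lemma V.1.** Let $\mathrm{sh}(\mathcal R)$ be the family of sets shattered by $\mathcal R$. It is closed under taking subsets, so all of its members are forests. It suffices to show that $\mu_q(\mathcal R)\le\mu_q(\mathrm{sh}(\mathcal R))$ for every family $\mathcal R$.

We use induction on the number of links. The claim is clear when there are none. Otherwise, fix a link $e$ and put

$$\mathcal R_0=\{F\in\mathcal R:e\notin F\},\qquad\mathcal R_1=\{F\setminus\{e\}:e\in F\in\mathcal R\}.$$

A set shattered by $\mathcal R_0\cup\mathcal R_1$ is shattered by $\mathcal R$. If $C$ is shattered by $\mathcal R_0\cap\mathcal R_1$, then $C\cup\{e\}$ is shattered by $\mathcal R$. Let $\mu'$ be the product measure on the other links. The induction hypothesis and $q\le1-q$ give

$$
\begin{aligned}
\mu_q(\mathrm{sh}(\mathcal R))&\ge(1-q)\,\mu'(\mathcal R_0\cup\mathcal R_1)+q\,\mu'(\mathcal R_0\cap\mathcal R_1)\\
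&\ge(1-q)\,\mu'(\mathcal R_0)+q\,\mu'(\mathcal R_1)=\mu_q(\mathcal R).\qquad∎
\end{aligned}
$$

**Proof of Lemma V.2.** Let $N(X)$ be the number of positive orientations. It equals $1$ if $X$ has no links. Otherwise, let $e$ be the lowest-numbered link. If $e$ is a loop, its direction is forced, so $N(X)=N(X-e)$.

Suppose that $e$ is not a loop. Fix an orientation $O$ of the other links, and consider its two extensions to $e$.

At least one extension is positive if and only if $O$ is positive in $X-e$. Necessity is clear. For sufficiency, suppose that both extensions have a negative cycle through $e$. Removing $e$ and joining the two paths gives a closed directed walk in $O$ of negative weight, which contains a negative cycle.

Both extensions are positive if and only if $O$ is positive in $X/e$. Indeed, each directed cycle of $X/e$ lifts to a directed cycle of one extension with the same highest-numbered link. Conversely, contracting $e$ turns a directed cycle of an extension into one or two directed cycles of $X/e$, one of which contains its highest-numbered link.

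Hence $N(X)=N(X-e)+N(X/e)$. The number of forests satisfies the same recurrences and the same initial condition. ∎
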